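# Circuit Lower Bounds for Conjunctive Queries with Negation over Positive Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo Khamis, Ngo, Olteanu and Suciu showed that negated relations of bounded degree can be added to a conjunctive query without raising the exponent of its evaluation time. We ask when the same holds for circuits that compute the query's provenance polynomial over a positive commutative semiring. It holds exactly when the semiring is idempotent. Over every other positive semiring, including $\mathbb N$ and $\mathbb R_{\ge0}$, there are acyclic queries with disequalities on $k$ variables that need circuits of size $N^{\Omega(\log k)}$ on databases of size $N$. This bound is unconditional.

We also measure the loss over these non-idempotent semirings in terms of the domain size $n$. For every query with one negated binary relation of bounded degree and at least $n$ tuples, we determine the optimal exponent, which is a half-integral variant of treewidth. For $m$ disequalities, we show that the circuit size exceeds the treewidth bound of inclusion–exclusion by a factor of at most $O(n^{m/2})$. For every $m$, some query attains this factor.

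## 1 Introduction

We study sum-product queries of the form

$$Q\leftarrow\bigwedge_{S\in\mathcal E}R_S(\mathbf X_S)\ \wedge\ \bigwedge_{e=1}^m\neg T_e(X_e,Y_e).\tag{1}$$

The positive atoms form the *body*, with multi-hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ on $k$ variables. Every variable occurs in the body and ranges over $[n]$. Each $T_e$ is a fixed binary relation applied to two distinct variables. It has *degree at most $d$* if no value occurs more than $d$ times in either column. A disequality is the negation of a relation of degree one.

Each tuple of $R_S$ carries a weight $r_{S,\mathbf x_S}$ in a commutative semiring $\mathbb K$. The task is to compute the *provenance polynomial* [12]

$$\Phi_Q=\sum_{\mathbf x\in[n]^{\mathcal V}}f(\mathbf x)\prod_{S\in\mathcal E}r_{S,\mathbf x_S},$$

where $f$ is the 0/1 indicator of the assignments that satisfy all negated atoms. Let $C_{\mathbb K}(Q,n)$ be the least size of a circuit over $\mathbb K$ for this polynomial. The database has $N=\sum_Sn^{|S|}$ weights. Asymptotic notation hides factors that depend on $Q$ and $d$.

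There are two standard ways to remove disequalities. The Boolean tensor decomposition of [1] covers the support of $f$ by $O(\log n)$ boxes. The boxes overlap, so it needs *idempotence*: $1+1=1$. Inclusion–exclusion merges the two sides of disequalities in all possible ways, and it needs subtraction. The following two queries illustrate what happens when neither is available:

$$P\leftarrow R_1(X,A)\wedge R_2(A,B)\wedge R_3(B,Y)\wedge X\ne Y,$$

$$O\leftarrow P\text{'s atoms}\ \wedge\bigwedge_{Z\in\{X,A,B,Y\}}R_{UZ}(U,Z)\wedge R_{VZ}(V,Z).$$

| Query | Tensor decomposition | Inclusion–exclusion | Optimal size over $\mathbb N$ or $\mathbb R_{\ge0}$ |
|---|---|---|---|
| $P$ | $O(n^2\log n)$ | $O(n^3)$ | $\Theta(n^3)$ |
| $O$ | $O(n^4\log n)$ | $O(n^4)$ | $\Theta(n^{4.5})$ |

The last column follows from our results.

### 1.1 Main Contribution

The authors of [1] close by observing that their technique cannot extend to the real sum-product semiring, because counting paths is #W[1]-hard. For circuits over positive semirings, we prove an unconditional limit and show that it lies exactly at idempotence. A semiring is *positive* if $0\ne1$, no two nonzero elements have product zero, and $a+b=0$ implies $a=b=0$.

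**Theorem 1.1.** Let $\mathbb K$ be a positive commutative semiring.

- **(a)** If $\mathbb K$ is idempotent, then $C_{\mathbb K}(Q,n)=O(n^{\mathrm{tw}(\mathcal H)+1}\log n)$ for every query (1) whose negated relations have bounded degree.
- **(b)** If $\mathbb K$ is not idempotent, then there are queries with arbitrarily large $k$ for which $C_{\mathbb K}(Q,n)=\Omega(n^{\gamma\log k})$, where $\gamma>0$ is an absolute constant. Their bodies consist of two trees, and their negated atoms are disequalities on disjoint pairs of variables. These queries have circuits of size $n^{O(\log k)}$.

Part (a) is the decomposition of [1] read as a circuit. Part (b) is new. Its queries have $N\le kn^2$, so it excludes every bound of the form $g(Q)\cdot N^{O(1)}$.

For one negated atom we obtain the exact exponent, using a width $w$ defined in Section 2.2.

**Theorem 1.2.** Let $\mathbb K$ be positive and not idempotent. Let $Q$ have a single negated atom $\neg T(X,Y)$, where $T$ has bounded degree and at least $n$ tuples. Then

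$$\Omega(n^{w})\le C_{\mathbb K}(Q,n)\le O(n^{w}\log n),\qquad w=w(\mathcal H,X,Y)\in\tfrac12\mathbb N.$$

Now suppose all negated atoms are disequalities. For a set $Z$ of them, let $\mathcal H/Z$ be obtained by identifying the two sides of each member of $Z$. Put $W=\max_Z\mathrm{tw}(\mathcal H/Z)+1$. Over a ring, inclusion–exclusion gives size $O(n^W)$.

**Theorem 1.3.** Every query with $m$ disequalities has $C_{\mathbb K}(Q,n)=O(n^{W+m/2})$ over every commutative semiring. For every $m\ge1$ there is such a query, of arity depending on $m$, with $C_{\mathbb K}(Q,n)=\Omega(n^{W+m/2})$ over every positive non-idempotent $\mathbb K$.

In the worst case, then, giving up subtraction costs exactly a factor $\sqrt n$ per disequality.

The lower bounds rest on three contributions:

1. A rank inequality showing that disequality has no small tensor decomposition over any non-idempotent commutative semiring, positive or not (Lemma 4.1).
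2. A reduction from circuit size to a cost on three-way partitions of the atoms (Lemma 5.2).
3. Queries on which every way of multiplying the atoms incurs a large cost (Section 6).

Contribution 1 lets us use linear algebra in semirings that embed in no ring. Contribution 2 is needed because different parts of a circuit may multiply the atoms in different orders, and because the bound must depend on the coefficients of $\Phi_Q$. Indeed, the circuit of Theorem 1.1(a), evaluated over $\mathbb N$, already produces exactly the right monomials. In Contribution 3, the hard queries for Theorem 1.1 join the leaves of two binary trees whose subtree sizes are arithmetically incompatible.

## 2 Preliminaries

### 2.1 Semirings, circuits and rank

All semirings are commutative. Positive non-idempotent examples include $\mathbb N$, $\mathbb R_{\ge0}$, counting truncated at a threshold of at least two, and the semiring that records a minimum weight with its multiplicity.

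A *circuit* has addition and multiplication gates of fan-in two. Its inputs are the indeterminates $r_{S,\mathbf x_S}$ and arbitrary constants of $\mathbb K$, and its size is its number of nodes. It must compute $\Phi_Q$ as a formal polynomial. Over $\mathbb N$ and $\mathbb R_{\ge0}$ this is the same as being correct on all weights. The circuit may depend on $n$ and on the relations $T_e$. Setting inputs to zero restricts the domains, so in upper bounds we may round $n$ up to a power of four.

The *rank* $\mathrm{rk}_{\mathbb K}(M)$ is the least $r$ such that the matrix $M$ is a sum of $r$ matrices $uv^{\mathsf T}$ over $\mathbb K$. It is subadditive, submultiplicative under Kronecker products, and at most the smaller dimension of $M$. We write $[\cdot]$ for the 0/1 value of a condition.

### 2.2 Width parameters and corresponding circuits

A tree decomposition assigns a bag $\chi(t)$ of variables to each node $t$ of a tree. Every atom lies in a bag, and the bags containing any given variable form a subtree. The treewidth $\mathrm{tw}$ is the least possible maximum bag size, minus one.

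**Proposition 2.1** (variable elimination, see [2]). Fix a tree decomposition of $\mathcal H$, possibly with additional variables. For each node $t$, fix a set $A_t$ of assignments to $\chi(t)$. The sum of $\prod_Sr_{S,\mathbf x_S}$ over all $\mathbf x$ whose restrictions lie in all the sets $A_t$ has a circuit of size $O(1+\sum_t|A_t|)$ over every semiring.

*Proof.* Root the tree and assign each atom to one bag containing it. For each member of $A_t$, multiply the weights assigned to $t$ with the messages from its children. Sum the results, grouped by the variables shared with the parent. ∎

Fix variables $X,Y$ and a number $\alpha\in[0,1]$. A node is *shared* if its bag contains both $X$ and $Y$. It is *separating* if its bag contains neither, but the node lies on the path between the subtrees of $X$ and $Y$.

**Definition 2.2.** The *price* of $t$ is $|\chi(t)|-\alpha$ if $t$ is shared, $|\chi(t)|+\alpha$ if $t$ is separating, and $|\chi(t)|$ otherwise. Let $w_\alpha$ be the minimum, over tree decompositions of $\mathcal H$, of the maximum price. Put

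$$w(\mathcal H,X,Y)=\max\{w_0,w_{1/2},w_1\}.$$

**Proposition 2.3.** We have $w_\alpha\le w$ for all $\alpha\in[0,1]$. Moreover, $w_0=\mathrm{tw}(\mathcal H)+1$ and $w_1=\mathrm{tw}(\mathcal H/XY)+1$.

*Proof.* Prices are linear in $\alpha$, with integer constant terms and slopes in $\{-1,0,1\}$. Two distinct such functions can cross only at a multiple of $1/2$. Hence $w_\alpha$ is linear on $[0,1/2]$ and on $[1/2,1]$.

The value of $w_0$ is immediate. For $w_1$, replace $X$ and $Y$ by one variable and add it to the separating bags. This decomposes $\mathcal H/XY$ with bag sizes equal to the prices. Conversely, replace the merged variable by both $X$ and $Y$. ∎

Since $w_{1/2}\le w_0+1/2$, for a single disequality $w$ is either $W$ or $W+1/2$.

## 3 Example

The body of $O$ is the path $X,A,B,Y$ together with two vertices $U,V$ adjacent to the whole path. Adding the edge $XY$ gives the octahedron.

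**Removing the disequality with subtraction.** The body has a decomposition with bags $XAUV$, $ABUV$, $BYUV$. After merging $Y$ into $X$, it has one with bags $XABU$, $XABV$. Both graphs have minimum degree three, so $W=4$.

**Removing it without subtraction.** Write values as bit strings. Let $\bar x$ be the first half of $x$, and let $\oplus$ be bitwise exclusive or. Then

$$[x\ne y]=\sum_{p}[\bar x=p]\,[\bar y\ne p]\ +\sum_{s\ne0,\ \bar s=0}[y=x\oplus s].\tag{2}$$

There are fewer than $2\sqrt n$ terms, and their supports are disjoint. Terms of the first kind are unary filters, so they use the first decomposition. Terms of the second kind make $Y$ a bijective function of $X$, so they use the second. The total size is $O(n^{4.5})$.

**Why no circuit is smaller.** By Theorem 1.2, it suffices to show $w_{1/2}\ge4.5$. Otherwise some decomposition has all bags of size at most four and all separating bags of size at most three. No bag is shared, because the octahedron has minimum degree four and therefore treewidth at least four.

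Follow the path from the last bag containing $X$ to the first bag containing $Y$. The intersection of two consecutive bags has size at most three and separates $X$ from $Y$. It is therefore $\{U,V,A\}$ or $\{U,V,B\}$. Consecutive intersections lie in a common bag of size at most three, so all of them are equal. By symmetry they equal $\{U,V,A\}$.

The final bag is then $\{U,V,A,Y\}$, so the decomposition remains valid after adding the edges $UV$ and $AY$. But these edges make $\{A,B,Y,U,V\}$ a clique of size five, a contradiction.

## 4 Rank without idempotence

**Lemma 4.1.** Let $\mathbb K$ be any commutative semiring with $1+1\ne1$. There is a field $\mathbb F$ such that $\mathrm{rk}_{\mathbb F}(M)\le\mathrm{rk}_{\mathbb K}(M)$ for every 0/1 matrix $M$.

*Proof.* Let $M=\sum_{l=1}^ru_lv_l^{\mathsf T}$ over $\mathbb K$. Write $\underline i$ for the sum of $i$ ones in $\mathbb K$.

*Case 1: $\underline i\ne\underline{i+1}$ for all $i$.* The set $\{i-j:\underline i=\underline j\}$ is a subgroup $p\mathbb Z$ of $\mathbb Z$ with $p\ne1$. Take $\mathbb F=\mathbb Q$ if $p=0$. Otherwise take a prime field whose characteristic divides $p$.

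Consider a square submatrix of order $r+1$. Let $d^+$ and $d^-$ count the even and odd permutations supported on its ones. In $\mathbb K$, they are the sums over even and odd $\pi$, respectively, of

$$\sum_{\lambda:[r+1]\to[r]}\ \prod_iu_{\lambda(i)}(i)\,v_{\lambda(i)}(\pi(i)).$$

For each $\lambda$, fix two indices on which it agrees. Composing $\pi$ with their transposition pairs the even terms with equal odd terms. Thus $\underline{d^+}=\underline{d^-}$, and the determinant $d^+-d^-$ vanishes in $\mathbb F$.

*Case 2: $\underline i=\underline{i+1}$ for some $i\ge1$.* We construct a partition of the ones of $M$ into at most $r$ rectangles, which proves the claim for $\mathbb F=\mathbb Q$.

Put $t_{xyl}=u_l(x)v_l(y)$, and work in the subsemiring $\mathbb K_0$ generated by these elements. Write $a\le b$ if $a+c=b$ for some $c\in\mathbb K_0$. Every $t_{xyl}$ is at most $1$, and hence so is every product of them.

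Call $a$ *negligible* if $1+a=1$. Sums of negligible elements are negligible. If $a+c$ is negligible, then so is $a$: we have $1=1+\underline i\,a+\underline i\,c$, and adding $a$ does not change $\underline i\,a$. Every element of $\mathbb K_0$ is a sum of elements that are at most $1$, so the negligible elements form an ideal. This ideal does not contain $1$.

Extend it to an ideal $\mathfrak p$ that is maximal among those not containing $1$. Then $\mathfrak p$ is prime. Indeed, if $a,b\notin\mathfrak p$, then $1=q+ca=q'+c'b$ for some $q,q'\in\mathfrak p$, and multiplying these expressions shows $ab\notin\mathfrak p$.

Let $G_l=\{(x,y):t_{xyl}\notin\mathfrak p\}$. It is a rectangle, because $t_{xyl}t_{x'y'l}=t_{xy'l}t_{x'yl}$ and $\mathfrak p$ is prime.

If $M(x,y)=0$, then every $t_{xyl}$ is at most $0$ and hence negligible. So $(x,y)$ lies in no $G_l$.

If $M(x,y)=1$, then $\sum_lt_{xyl}=1\notin\mathfrak p$, so $(x,y)$ lies in some $G_l$. For $l\ne l'$, the expansion of $1=(\sum_lt_{xyl})^{i+1}$ contains $t_{xyl}^{\,i}t_{xyl'}$ with coefficient $i+1$. Adding one more copy changes nothing, so this product is negligible. By primality, $(x,y)$ does not lie in both $G_l$ and $G_{l'}$. ∎

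Let $D_h$ be the $h\times h$ matrix $[x\ne y]$. It differs from minus the identity by a matrix of rank one, so its rank is at least $h-1$ over every field. Rank over a field is multiplicative under Kronecker products.

**Corollary 4.2.** If $\mathbb K$ is not idempotent, then $\mathrm{rk}_{\mathbb K}(D_h^{\otimes m})\ge(h-1)^m$.

## 5 From circuits to rank

A *bracketing* is a rooted binary tree whose leaves are the atoms of the body. Each internal node defines a *split* $(\mathcal E_1,\mathcal E_2,\mathcal E_3)$, consisting of the atoms below its two children and the remaining atoms. The last part may be empty, and the order of the parts is immaterial.

The *bag* $\mathcal B$ of a split is the set of variables occurring in at least two parts. Let $\mathcal V_i$ be the set of variables occurring only in $\mathcal E_i$.

**Lemma 5.1.** Let $\mathbb K$ be positive, and let $\mathcal S$ be a set of splits that contains a split of every bracketing. If $\Phi_Q\ne0$ has a circuit of size $s$, then $f$ is a sum of at most $s$ functions

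$$[\mathbf x_{\mathcal B}=\mathbf b]\cdot\varphi_1(\mathbf x_{\mathcal V_1})\,\varphi_2(\mathbf x_{\mathcal V_2})\,\varphi_3(\mathbf x_{\mathcal V_3}),\tag{3}$$

each belonging to a split in $\mathcal S$ and a fixed tuple $\mathbf b$.

*Proof.* Eliminate the gates that compute zero or do not lead to the output. A *parse tree* is obtained by unfolding the circuit and keeping one child of every addition and both children of every multiplication. Its value is the product of its leaves, and $\Phi_Q$ is the sum of these values. By positivity, no value vanishes or cancels. Every parse tree therefore has exactly one indeterminate per atom, and these come from a single satisfying assignment.

The subtree at a gate $g$ can be exchanged for any other parse tree rooted at $g$. So all parse trees rooted at $g$ use the same set $\mathcal E_g$ of atoms. If this set is nonempty, then $g$ occurs at most once in any parse tree.

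In a parse tree, the products $g=g_1g_2$ with both $\mathcal E_{g_1}$ and $\mathcal E_{g_2}$ nonempty form a bracketing. Mark such a gate if its split is in $\mathcal S$. Order the marked gates, and charge each parse tree to the first marked gate that it contains.

A tree charged to $g$ consists of a tree at $g_1$, a tree at $g_2$, and the surrounding part. These can be chosen independently, each avoiding the earlier marked gates. Their total value is thus a product $\psi_1\psi_2\psi_3$, where $\psi_i$ uses the atoms of $\mathcal E_i$.

Suppose this product is nonzero. Any choice of one monomial from each factor gives a monomial of $\Phi_Q$. A variable occurring in two parts must therefore have the same value in all monomials of both factors. These values form $\mathbf b$, and the coefficients of $\psi_i$ form $\varphi_i$. ∎

Now let the negated atoms be disequalities $X_e\ne Y_e$ on $2m$ distinct variables. For a split, let $\beta$ be the number of these variables in $\mathcal B$. Let $\delta_i$ be the number of variables $X_e$ in $\mathcal V_i$ minus the number of variables $Y_e$ in $\mathcal V_i$. Define

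$$\mathrm{cost}_\alpha=|\mathcal B|-\frac{\alpha\beta}2+\frac\alpha2\big(|\delta_1|+|\delta_2|+|\delta_3|\big).$$

**Lemma 5.2.** Let $\mathbb K$ be positive and not idempotent, and fix $\alpha\in[0,1]$. If every bracketing has a split with $\mathrm{cost}_\alpha\ge\lambda$, then $C_{\mathbb K}(Q,n)=\Omega(n^\lambda)$.

*Proof.* Apply Lemma 5.1 to the splits of cost at least $\lambda$. Put $h=\max\{2,\lfloor n^\alpha\rfloor\}$. Independently for each $e$, restrict $X_e$ and $Y_e$ to one common, uniformly random set of $h$ values. Fix every other variable to an independent uniform value.

View the restricted functions as matrices, with rows indexed by the variables $X_e$ and columns by the variables $Y_e$. Then $f$ becomes $D_h^{\otimes m}$, whose rank is at least $(h/2)^m$ by Corollary 4.2.

Consider a nonzero term (3). By positivity, its support lies in that of $f$. Hence $\mathbf b$ gives different values to $X_e$ and $Y_e$ whenever both belong to $\mathcal B$. The term vanishes unless $\mathbf b$ survives the restriction, which happens with probability at most

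$$(h/n)^{\beta}\,n^{-(|\mathcal B|-\beta)}=h^\beta n^{-|\mathcal B|}.$$

If it survives, the term is the Kronecker product of a matrix with one nonzero entry and the three matrices $\varphi_i$. Suppose $\mathcal V_i$ has $p_i$ row variables and $q_i$ column variables. Then $\varphi_i$ has rank at most $h^{\min(p_i,q_i)}=h^{(p_i+q_i-|\delta_i|)/2}$. Since $\sum_i(p_i+q_i)=2m-\beta$, the expected rank of the term is at most

$$n^{-|\mathcal B|}\,h^{\,m+\beta/2-\sum_i|\delta_i|/2}=O(h^mn^{-\lambda}).$$

Subadditivity of rank gives $(h/2)^m\le s\cdot O(h^mn^{-\lambda})$. ∎

## 6 How to use the lower bound

### 6.1 Two trees

For $\mathbf a\in\{1,2\}^L$, put $m=\sum_{j=1}^La_j8^j$. We build two trees with $m$ leaves each.

- In $\mathcal T$, a vertex with $\ell>1$ leaves below it has two children, with $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$ leaves below them.
- In $\mathcal T'$, there is a path $s_1,\dots,s_L$, and $s_j$ is the root of a complete binary tree with $a_j8^j$ leaves.

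Name the leaves $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$, respectively, from left to right. The query $Q_{\mathbf a}$ has a binary atom for each tree edge, and the disequalities $X_e\ne Y_e$. It has $k\le4m$ variables, so $\log k=\Theta(L)$.

For a set of edges, a *boundary vertex* is a vertex incident to edges both inside and outside the set.

**Lemma 6.1.** Let $L$ be large and $q=\lfloor L/100\rfloor$. Some $\mathbf a\in\{1,2\}^L$ has the following property. Suppose a set of edges contains $\ell$ leaf edges of $\mathcal T$ and $\ell'$ leaf edges of $\mathcal T'$, where $m/3\le\ell\le2m/3$. Then it has more than $q/4$ boundary vertices, or $|\ell-\ell'|>q$.

The proof is in Appendix A. Cutting $\mathcal T$ in few places essentially multiplies $m$ by a short binary fraction, which shifts its digits. Cutting $\mathcal T'$ in few places essentially selects blocks of digits and leaves them in position. For most $m$, the two results are far apart.

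*Proof of Theorem 1.1.* For (a), we recall why $O(\log n)$ boxes suffice. Keep each pair (variable, value) with probability $1/2$. Then discard every kept pair that forms a forbidden tuple with another kept pair. What remains is a box of satisfying assignments. A given satisfying assignment lies in it with probability at least $2^{-k-2md}$, so $O(\log n)$ such boxes can cover all of them. Apply Proposition 2.1 to each box and add the results. Overlaps are harmless because $1+1=1$.

For (b), take $\mathbf a$ from Lemma 6.1. In any bracketing, descend from the root, always to the child with more leaf edges of $\mathcal T$. Stop on reaching a node with at most $2m/3$ of them. Its set $\mathcal E_1$ of atoms has at least $m/3$ of them, and is a part of its parent's split.

Each $X_e$ and $Y_e$ occurs in only one atom, so $\beta=0$ and $\delta_1+\delta_2+\delta_3=0$. The bag contains all boundary vertices of $\mathcal E_1$. Therefore

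$$\mathrm{cost}_1\ge|\mathcal B|+|\delta_1|>q/4.$$

Lemma 5.2 gives the lower bound.

For the upper bound, let the $e$-th bag of a path decomposition contain $s_1,\dots,s_L$ and the paths from $X_e$ and $Y_e$ to the roots of their binary trees. These bags have size $O(L)$ and cover all atoms and disequalities. Apply Proposition 2.1. ∎

The lower bound extends to every pattern of disequalities that contains large matchings. One such pattern requires all variables to be distinct.

**Corollary 6.2.** Let $\mathbb K$ be positive and not idempotent, and let $\mathcal G$ be a class of graphs. Consider the queries whose body is a forest of unary and binary atoms and whose disequalities form a graph in $\mathcal G$. They have circuits of size $O(n^c)$, for one constant $c$, if and only if the matchings in $\mathcal G$ have bounded size.

*Proof.* If matchings have size at most $\nu$, each graph has a vertex cover of size at most $2\nu$. Fixing the values on this cover leaves only unary conditions, so $c=2\nu+2$ suffices.

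Otherwise, place the pairs $X_e,Y_e$ of $Q_{\mathbf a}$ on a matching of a graph in $\mathcal G$, and give each remaining vertex a unary atom. Restrict different pairs to disjoint blocks of $\Omega(n)$ values. Restrict each remaining vertex to one private value, with weight $1$. All other disequalities now hold automatically, so the restricted circuit computes $\Phi_{Q_{\mathbf a}}$ on a domain of size $\Omega(n)$. ∎

### 6.2 One negated atom

*Proof of Theorem 1.2.* We start with the upper bound. Let $n=2^L$ and $T(x)=\{y:(x,y)\in T\}$. If $y\notin T(x)$, then $y$ has a unique shortest prefix that is not a prefix of any member of $T(x)$.

For fixed $x$, at most $d$ such prefixes have any given length $\ell$. For $\ell\ge1$, this is because each arises from a prefix of a member of $T(x)$ by flipping its last bit. List them using partial functions $p_{\ell,1},\dots,p_{\ell,d}$. Then

$$[(x,y)\notin T]=\sum_{\ell=0}^L\sum_{i=1}^d\big[p_{\ell,i}(x)\text{ is the length-}\ell\text{ prefix of }y\big],$$

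and the terms have disjoint supports.

Fix one term, put $\alpha=\ell/L$, and take a decomposition attaining $w_\alpha$. Introduce a variable for the common prefix. Add it to the separating bags and to the bags containing $X$ or $Y$. In the latter bags, require it to agree with each of $X$ and $Y$ that is present.

A shared bag now has at most $n^{|\chi(t)|}2^{-\ell}$ admissible assignments. A separating bag has $n^{|\chi(t)|}2^\ell$, and any other bag has at most $n^{|\chi(t)|}$. Propositions 2.1 and 2.3 give size $O(n^w)$ for each of the $O(\log n)$ terms.

For the lower bound, repeatedly select a remaining tuple $(x,y)\in T$. Delete all tuples $(x',y')$ for which $(x,y')$ or $(x',y)$ is in the original relation. Each step deletes at most $2d^2$ tuples. We obtain $\Omega(n)$ tuples $(x_i,y_i)$ such that $(x_i,y_j)\in T$ exactly when $i=j$. After restricting and renaming values, we may assume that the negated atom is $X\ne Y$.

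Fix $\alpha\in\{0,1/2,1\}$. If $w_\alpha\le|S|$ for some atom $S$, we are done, because the circuit reads $\Omega(n^{|S|})$ indeterminates of that atom.

Otherwise, turn any bracketing into a tree decomposition. Give each leaf the variables of its atom, and each internal node the bag of its split. Some node has price at least $w_\alpha$, and it is not a leaf. At an internal node, the price equals $\mathrm{cost}_\alpha$:

| Position of $X$ and $Y$ | $\beta$ | $\sum_i\lvert\delta_i\rvert$ | Cost and price |
|---|---|---|---|
| both in $\mathcal B$ | 2 | 0 | $\lvert\mathcal B\rvert-\alpha$ |
| exactly one in $\mathcal B$ | 1 | 1 | $\lvert\mathcal B\rvert$ |
| in the same $\mathcal V_i$ | 0 | 0 | $\lvert\mathcal B\rvert$ |
| in different sets $\mathcal V_i$ | 0 | 2 | $\lvert\mathcal B\rvert+\alpha$ |

Lemma 5.2 gives $\Omega(n^{w_\alpha})$. ∎

### 6.3 Many disequalities

*Proof of Theorem 1.3.* For the upper bound, expand every disequality by (2). This gives $O(n^{m/2})$ terms with disjoint supports. In each term, some set $Z$ of disequalities has become bijections, and the others have become unary filters. Within a connected component of $Z$, one variable determines all the others. Proposition 2.1, applied with a decomposition of $\mathcal H/Z$, gives size $O(n^W)$ per term.

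For the lower bound, we build a body with one efficient decomposition for each $Z$. None of them will be efficient at $\alpha=1/2$.

*Atoms.* There is a *core atom* for every function $u:\{0,1\}^m\to\{1,2,3\}$. For each $e\in[m]$ there are four more atoms $A_e,A'_e,B_e,B'_e$. Every $\sigma\in\{0,1\}^m$ defines a partition $(P^\sigma_1,P^\sigma_2,P^\sigma_3)$ of the atoms:

- The core atom $u$ goes to part $u(\sigma)$.
- The atom $A_e$ goes to part 1, and $B_e$ goes to part 2.
- If $\sigma_e=0$, then $A'_e$ goes to part 1 and $B'_e$ to part 2. If $\sigma_e=1$, these two are exchanged.

*Variables.* The variable $X_e$ occurs exactly in $A_e$ and $A'_e$. The variable $Y_e$ occurs exactly in $B_e$ and $B'_e$. Write $|\sigma|$ for the number of ones in $\sigma$. For every $\sigma$ and $i$, add the following *padding variables*:

- $3m$ variables that occur exactly in the atoms of $P_i^\sigma$, and $|\sigma|$ more such variables when $i=3$;
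- $5m$ variables that occur exactly in the atoms outside $P_i^\sigma$.

Let $g$ be the total number of padding variables, and put $W_0=g-9m$.

*The quotients have small width.* Let $\sigma$ be the indicator vector of $Z$. Decompose $\mathcal H/Z$ as a star. The $i$-th outer bag holds the variables occurring in $P_i^\sigma$, and the center holds those occurring in at least two parts.

Padding variables created for any $\tau\ne\sigma$ occur in all three parts. The center therefore holds $g-9m-|\sigma|$ padding variables and $|\sigma|$ merged variables, so it has size $W_0$. An outer bag misses at least $3m+3m+5m$ padding variables and holds at most $2m$ other variables. Its size is also at most $W_0$. Hence $W\le W_0$.

*Every bracketing is expensive.* Let the *mass* of a set of atoms be the fraction of core atoms that it contains. In a bracketing, take a deepest node of mass greater than $1/2$. It is internal, and all three parts of its split have mass at most $1/2$.

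The complement of any $P_i^\sigma$ has mass $2/3$. The union of two distinct sets of the form $P_i^\sigma$ has mass at least $5/9$. So each part of the split contains at most one such set, and no complement of one.

If at most two parts contain such a set, then the bag has at least $g-8m=W_0+m$ padding variables. The cost is at least this number.

Otherwise the three parts contain three disjoint sets of this form. Sets belonging to different vectors $\sigma$ intersect, so the split is $(P_1^\sigma,P_2^\sigma,P_3^\sigma)$ for a single $\sigma$. Then

$$|\mathcal B|=W_0+|\sigma|,\qquad\beta=2|\sigma|,\qquad\sum_i|\delta_i|=2(m-|\sigma|).$$

These values give $\mathrm{cost}_{1/2}=W_0+m/2$. Lemma 5.2 completes the proof. ∎

## 7 Related Work

**Color-coding and counting.** The decomposition of [1] generalizes color-coding [5]. Counting paths is #W[1]-hard [9], and Curticapean, Dell and Marx [7] relate the complexity of counting a pattern to the treewidth of its quotients. Those lower bounds apply to all algorithms, but rest on complexity hypotheses. Alon and Gutner [4] proved unconditionally that perfectly balanced hash families must be large. Their bound concerns one method, in the spirit of the Graham–Pollak theorem [11]. We know of no earlier unconditional result that excludes size $g(Q)N^{O(1)}$ for arbitrary monotone arithmetic circuits on acyclic queries with disequalities.

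**Circuits for positive queries.** Komarath, Pandey and Rahul [16] proved that homomorphism polynomials have monotone complexity $\Theta(n^{\mathrm{tw}+1})$. Related bounds for sum-product queries and factorized representations appear in [8, 6]. Lemma 5.1 and the passage from bracketings to tree decompositions follow [16] and Jerrum and Snir [14]. Arguments that use only the set of monomials cannot prove our bounds, by Theorem 1.1(a). Lower bounds that depend on coefficients were obtained by Yehudayoff [20] for polynomials of growing degree.

**Negation without subtraction.** Kaski, Koivisto and Korhonen [15] showed that, for sets of fixed size, subtraction saves at most a logarithmic factor in summing over disjoint sets. Our prefix decomposition follows their use of a binary tree on the domain. Zhao, Fan, Ouyang and Koutris [21] found an inverse-Ackermann overhead for signed-acyclic queries over general semirings. Query $O$ shows that beyond acyclicity the overhead can be polynomial, already for one disequality. Frisk and Koutris [10] combine several variable orders to enumerate the answers of certain queries with negation. Exponential savings from subtraction are known for polynomials of growing degree [19, 22].

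**Rank methods.** The use of unbalanced matrices in Lemma 5.2 comes from the partial derivative method [18] and the relative rank of Limaye, Srinivasan and Tavenas [17]. We combine it with a random restriction that removes gates with large bags. The link between cuts in binary trees and binary expansions was used by Hrubeš and Yehudayoff [13] to separate monotone branching programs from circuits. Case 1 of Lemma 4.1 is the classical bideterminant argument; see [3].

## 8 Concluding remarks

Among positive commutative semirings, the circuit form of the theorem of [1] holds exactly for the idempotent ones. Over the others, one disequality can already make the optimal exponent a half-integer, and many disequalities can make it unbounded on acyclic bodies.

Our lower bounds concern circuits, and do not apply to algorithms that inspect the weights or subtract them. Three questions remain unanswered here:

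- Does the $k$-path query, with all variables distinct, have subtraction-free circuits of size $g(k)\,n^{O(1)}$? Our hard bodies are branching trees.
- What is the exact exponent of each query with two or more negated atoms? Theorem 1.3 determines only the worst case, using a query with doubly exponentially many atoms.
- Is there an analogue of Theorem 1.2 for sparse databases, in terms of fractional hypertree width or submodular width?

## A Missing Proofs

### A.1 Lemma 6.1

Call $\mathbf a$ *bad* if some edge set has at most $q/4$ boundary vertices and satisfies both $m/3\le\ell\le2m/3$ and $|\ell-\ell'|\le q$. We show that fewer than $2^L$ vectors are bad.

**A bad vector satisfies a short linear condition.** Fix such an edge set. For each vertex, choose an incident edge, and color the vertex 1 if that edge is in the set and 0 otherwise. An edge whose ends have different colors has a boundary endpoint. Degrees are at most four, so there are at most $q$ such edges.

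In a rooted tree, the number of leaves colored 1 is the root's color times the total number of leaves, plus a correction for each edge where the color changes. The correction is plus or minus the number of leaves below that edge.

In $\mathcal T$, a vertex at depth $i$ has $\lfloor m/2^i\rfloor$ or $\lceil m/2^i\rceil$ leaves below it. The depth is at most $3L+2$. Hence

$$|\ell-\xi m|\le q,$$

where $\xi$ is 0 or 1 plus at most $q$ terms $\pm2^{-i}$ with $1\le i\le3L+2$. For large $L$, the bounds on $\ell$ give $\xi\in[1/4,3/4]$.

In $\mathcal T'$, let $z_j$ be the color of $s_j$. The sequence $\mathbf z$ changes value at most $q$ times. Applying the same count to each complete binary tree gives

$$\ell'=\sum_jz_ja_j8^j+\eta,$$

where $\eta$ is a sum of at most $q$ terms $\pm2^i$ with $0\le i\le3L+1$. Therefore

$$\Big|\sum_{j=1}^La_j8^j(\xi-z_j)-\eta\Big|\le2q.\tag{4}$$

**There are few conditions.** The ranges just described for $\xi$, $\mathbf z$ and $\eta$ do not depend on $\mathbf a$. Apart from two bits, each of the three is specified by a multiset of at most $q$ elements from a set of size at most $6L+4$. For large $L$, the number of triples is thus at most

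$$4\binom{7L}{q}^3\le4\,(700e)^{3L/100}\le2^{L/2}.$$

**Each condition has few solutions.** Fix a triple with $\xi\in[1/4,3/4]$, so that $1/4\le|\xi-z_j|\le3/4$ for all $j$. Suppose two distinct vectors satisfy (4), and let $j$ be the largest index at which they differ. Their sums differ by at least

$$\frac{8^j}4-\frac34\sum_{i<j}8^i\ge\frac{8^j}7.$$

They also differ by at most $4q$, so $8^j\le28q$. All solutions therefore agree outside the first $\lfloor\log_8(28q)\rfloor$ positions, and there are at most $28q$ of them.

At most $28q\cdot2^{L/2}$ vectors are bad, which is less than $2^L$ for large $L$. ∎
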